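# The Informational Cost of Joint Compression, With and Without Equivariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetries are expected to make a system cheaper to represent. The Intertwining Information Bottleneck (IIB) gives this expectation a precise form: it jointly compresses a channel's input and output while preserving their mutual information, and, for uniform outputs, its lossless solution characterises the channel's equivariances. Here, we ask how much of this compression is available without any symmetry, and at which precision equivariances begin to pay. We determine exactly the worst-case IIB trade-off among all finite distributions of given mutual information. It has a closed form, and is guaranteed by adding log-gamma noise to the pointwise mutual information. In particular, each additional bit at least halves the lost mutual information, so that seven bits preserve 99% of it, whatever the alphabets. We then compute the asymptotic trade-off for $n$ uses of a channel. For almost every channel with uniform marginals whose prescribed equivariances leave $k+1$ distinct transition probabilities, the rate follows a universal law down to losses of about $n^{-(k-1)}$, and then saturates near $\frac k2\log n$. Generically, it is thus only at these very small losses that equivariances save information.

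## 1. Introduction

A recurring intuition in the study of adaptive behaviour is that structure and informational efficiency come together. Charvin et al. (2023) made it precise for the equivariances of discrete channels. Their Intertwining Information Bottleneck (IIB), a variant of the Information Bottleneck (IB) of Tishby et al. (2000), compresses the pair $(X,Y)$ while retaining a prescribed part of $I(X;Y)$. They solved the lossless case and showed that, when $p(Y)$ is uniform, its solution characterises the equivariances of $p(Y|X)$. Charvin et al. (2024) extended the framework to other symmetries and explored the lossy case numerically.

To attribute a saving to symmetry, however, one needs a baseline. *How many bits does joint compression cost when nothing is assumed about the channel, and when do equivariances lower this cost?* We first compute the exact worst-case trade-off, which turns out to be finite uniformly over all alphabets. We then consider repeated uses of a channel, and locate the precision at which its equivariances begin to reduce the rate.

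The closest earlier work is that of İnan et al. (2022). They met the same optimisation problem, for a general pair of hypotheses, as a converse bound in entropy-constrained detection, and showed that lattice quantisers approach it at high rates. The reduction to a scalar rate-distortion problem, and the use of a Shannon lower bound for it, should be credited to them. The distortion involved is that of Itakura and Saito (see Buzo et al., 1986; Banerjee et al., 2005). Reverse data processing inequalities are also known for quantisers with a fixed number of symbols, for the information about a binary variable (Bhatt et al., 2021) and for symmetric divergences (Pensia et al., 2023). These hold up to constants, and in general involve a logarithmic factor. To our knowledge, neither the exact worst case under an information constraint nor the asymptotics of Section 3 have been obtained before.

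**Assumptions and notations:** The sets $\mathcal X,\mathcal Y$ are finite, $p=p(X,Y)$ is fully supported, $\tilde p:=p(X)p(Y)$, and $I_p:=I(X;Y)>0$. Logarithms are natural and expectations are taken under $p$. The pointwise mutual information is
$$Z:=\log\frac{p(X,Y)}{\tilde p(X,Y)},\qquad\text{so that}\qquad \mathbb EZ=I_p,\quad \mathbb Ee^{-Z}=1,\quad V:=\operatorname{Var}Z>0 .$$
An equivariance is a pair of permutations $(g_{\mathcal X},g_{\mathcal Y})$ with $p(g_{\mathcal Y}y\,|\,g_{\mathcal X}x)=p(y|x)$ for all $x,y$. We write $D$ for the Kullback-Leibler divergence, $H$ for entropy and $H_d$ for differential entropy. The variable $\xi_a$ has the gamma density $t^{a-1}e^{-t}/\Gamma(a)$ and is independent of everything else, and $\psi:=\Gamma'/\Gamma$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi:=1-\Phi$.

## 2. The Intertwining Information Bottleneck and its worst case

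It will be convenient to parametrise the IIB by the information that is lost.

**Definition 1.** A *compression* is a variable $T$, with values in some $\mathbb R^d$, obtained from $(X,Y)$ through a channel $\kappa$. Its *rate* is $I(X,Y;T)$, and its *loss* is
$$L(T):=I_p-D\big(\kappa(p)\,\|\,\kappa(\tilde p)\big).$$
The *IIB curve* is $R_p(\varepsilon):=\inf\{I(X,Y;T):L(T)\le\varepsilon\}$, for $\varepsilon\geq0$.

Charvin et al. (2023) require $T$ to be discrete and the preserved divergence to equal a given $\lambda$. The value of their problem is $R_p(I_p-\lambda)$ (see Appendix A). The endpoints of the curve are $R_p(I_p)=0$ and $R_p(0)=H(Z)$, and the latter can be arbitrarily large for a given $I_p$. In between, the curve is controlled by the function
$$h(\varepsilon):=\min_{a>0}\,\big[a\varepsilon+\log C_a\big],\qquad C_a:=\frac{e^a\,\Gamma(a)}{a^a}.\tag{1}$$
In parametric form, $h(\varepsilon)=a+\log\Gamma(a)-a\psi(a)$ when $\varepsilon=\log a-\psi(a)$. Its asymptotics are
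$$h(\varepsilon)=\tfrac12\log(4\pi e\varepsilon)+o(1)\quad(\varepsilon\to0),\qquad h(\varepsilon)=\log(e\varepsilon)+o(1)\quad(\varepsilon\to\infty).\tag{2}$$

**Theorem 2.**

(i) For every $p$ and all $0<\varepsilon<\varepsilon_0\le I_p$,
$$R_p(\varepsilon)-R_p(\varepsilon_0)\ \le\ h(\varepsilon_0)-h(\varepsilon)\ <\ \log\frac{\varepsilon_0}{\varepsilon}.\tag{3}$$
Moreover, for a suitable $c>0$, the compression $T=Z+\log\xi_c$ has loss $\varepsilon$ and rate at most $h(I_p)-h(\varepsilon)$.

(ii) For every $J>0$ and all large $N$, there are distributions $p_N$ on $\{1,\dots,N\}^2$, with uniform marginals and $I_{p_N}=J$, such that $R_{p_N}(\varepsilon)\to h(J)-h(\varepsilon)$ for all $0<\varepsilon\le J$. Their equivariance groups can be chosen to be trivial, or to be transitive on both alphabets.

Consequently, over all finite alphabets,
$$\sup_{p\,:\,I_p=J}R_p(\varepsilon)=h(J)-h(\varepsilon).\tag{4}$$

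*Proof.* See Appendix B. ∎

Intuitively, (3) says that from any point of the curve, one more bit at least halves the loss. Starting from zero rate, we obtain a reverse data processing inequality: for every $r>0$, there is a channel $\kappa$ with
$$I(X,Y;T)\le r\qquad\text{and}\qquad D\big(\kappa(p)\|\kappa(\tilde p)\big)\ge(1-e^{-r})\,I(X;Y).$$
The factor $1-e^{-r}$ cannot be improved for any $r$, as is seen by letting $J\to\infty$ in (2) and (4). In the classic IB, by contrast, preserving $\lambda$ nats always costs at least $\lambda$ nats.

Theorem 2 also calibrates the Lagrangian form of the IIB. Suppose that a minimiser of $I(X,Y;T)+\beta L(T)$ has loss $\varepsilon_0>0$. Then $\beta(\varepsilon_0-\varepsilon)\le R_p(\varepsilon)-R_p(\varepsilon_0)$ for all $\varepsilon<\varepsilon_0$, so (3) gives $\beta\le h'(\varepsilon_0)$. Equivalently,
$$\varepsilon_0\le\log\beta-\psi(\beta)<1/\beta .$$

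The worst case is approached when $e^{-Z}$ is gamma distributed. This law plays the part that the Gaussian plays for squared error (Berger, 1971). Indeed, (4) interpolates between the Gaussian curve $\frac12\log(J/\varepsilon)$ for small $J$ and the curve $\log(J/\varepsilon)$ of an exponential source under one-sided error (Verdú, 1996) for large $J$.

The rate in Definition 1 is a mutual information. Using the dithered quantisers of Ziv (1985), it can be replaced by the entropy of a deterministic clustering, at a cost of two bits.

**Proposition 3.** Let $0<\varepsilon\le I_p$, and define $\Delta>0$ by $\sinh(\Delta/2)=e^{\varepsilon}\Delta/2$. Let $U$ be uniform on $[0,1)$ and independent of $(X,Y)$, and set $Q:=\lfloor Z/\Delta+U\rfloor$. Then $T=(U,Q)$ has loss at most $\varepsilon$, and
$$H(Q|U)\le h(I_p)-h(\varepsilon)+2\log2 .$$

*Proof.* See Appendix B.3. ∎

The proofs of Theorem 2(i) and Proposition 3 never use that $\tilde p$ is a product. Both statements thus hold for any two fully supported distributions, with $I_p$ replaced by their divergence.

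## 3. Towards lossless compression: when equivariances pay

Preserving a fixed fraction of the mutual information is therefore cheap for every channel. To find the savings due to equivariances, we consider $n$ independent uses of the channel and let the tolerated loss $\varepsilon_n$ range over all scales. We write $R_n:=R_{p^{\otimes n}}$. For $0<\lambda<I_p$ and $s\in\mathbb R$, let
$$\Lambda(\lambda):=\min\{D(\mu\|p):D(\mu\|\tilde p)\le\lambda\},$$
$$d(s):=\frac{\Phi(s)\bar\Phi(s)}{\phi(s)}+\phi(s)-s\bar\Phi(s),\qquad r(s):=-\log\bar\Phi(s)-\frac{(1+s^2)\Phi(s)+s\phi(s)}2 .$$
Here $\mu$ ranges over distributions on $\mathcal X\times\mathcal Y$, so that $\Lambda$ is the error exponent of Hoeffding (1965). The function $d$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$.

**Theorem 4.** For every $p$, the following hold as $n\to\infty$.

(i) If $\varepsilon_n=n(I_p-\lambda)$ with $0<\lambda<I_p$, then $R_n(\varepsilon_n)=e^{-n\Lambda(\lambda)+o(n)}$.

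(ii) If $\varepsilon_n/\sqrt{nV}\to d(s)$, then $R_n(\varepsilon_n)\to r(s)$.

(iii) If $\varepsilon_n=o(\sqrt n)$ and $\varepsilon_n\to\infty$, then
$$R_n(\varepsilon_n)=\tfrac12\log(2\pi e\,nV)-h(\varepsilon_n)+o(1).\tag{5}$$

*Proof.* See Appendix C. ∎

For instance, $s=0$ shows that for large $n$, a rate of $0.64$ bits preserves all but $1.03\sqrt{nV}$ of the $nI_p$ nats. Equivariances play no part in these formulas. To describe smaller losses, we count the transition probabilities that a group leaves distinct.

**Definition 5.** For a group $G$ of pairs of permutations of $\mathcal X$ and $\mathcal Y$, let $\mathcal P_G$ be the set of fully supported distributions with uniform marginals for which every element of $G$ is an equivariance. We denote by $k(G)+1$ the number of distinct functions on $\mathcal P_G$ among the maps $p\mapsto p(x,y)$.

The set $\mathcal P_G$ is a convex open subset of an affine space, whose Lebesgue measure we use. The number $k(G)+1$ is at most the number of orbits of $G$ on $\mathcal X\times\mathcal Y$. Equality holds if $G$ is transitive on both alphabets, because the marginals of an invariant distribution are then automatically uniform.

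**Theorem 6.** Assume that $k:=k(G)\ge1$. For almost every $p\in\mathcal P_G$, the variable $Z$ takes $k+1$ values, with probabilities $P_0,\dots,P_k$, and the following hold.

(i) If $\varepsilon_n=o(\sqrt n)$ and $\varepsilon_n\ge n^{-\gamma}$ for some $\gamma<k-1$, then (5) holds.

(ii) If $0\le\varepsilon_n\le n^{-\gamma}$ for some $\gamma>k-1$, then
$$R_n(\varepsilon_n)=\frac k2\log(2\pi en)+\frac12\sum_{j=0}^k\log P_j+o(1).\tag{6}$$

In particular, for every $\gamma\ge-\frac12$,
$$\lim_{n\to\infty}\frac{R_n(n^{-\gamma})}{\log n}=\min\Big\{\frac12+\gamma,\ \frac{1+\gamma}2,\ \frac k2\Big\}.\tag{7}$$

*Proof.* See Appendix D. ∎

Intuitively, above the threshold $n^{-(k-1)}$, the total pointwise mutual information is as hard to compress as a Gaussian variable, and the rate sees the channel only through $V$. Below the threshold, its individual values are resolved, and the loss constraint is as costly as losslessness. A larger group lowers $k$, and so stops the growth of the rate earlier.

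For example, let $\mathcal X=\mathcal Y=\mathbb Z/N\mathbb Z$ with $N\ge3$.

| Group $G$ | $k$ | Threshold loss | Saturated rate, to leading order |
|---|---|---|---|
| simultaneous permutations | $1$ | $1$ | $\frac12\log n$ |
| simultaneous translations | $N-1$ | $n^{-(N-2)}$ | $\frac{N-1}2\log n$ |
| trivial | $N^2-1$ | $n^{-(N^2-2)}$ | $\frac{N^2-1}2\log n$ |

The rate $\frac k2\log n$ is also that of approximate sufficient statistics for a $k$-parameter family (Hayashi and Tan, 2018). Here only two distributions are compared, and $k$ enters through arithmetic. The Diophantine estimates we use are of the kind that govern the central limit theorem for discrete variables (Bobkov, 2018; Dolgopyat and Fernando, 2023).

The restriction to almost every $p$ is necessary: the Latin square channels of Appendix B.2 have only $N$ distinct transition probabilities, even when they have no nontrivial equivariance. At $\gamma=k-1$, we obtain only the leading order (7), and we leave the finer behaviour at this threshold open.

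To sum up, most of the parsimony achieved by joint compression requires no symmetry, and (4) measures exactly how much is always available. For generic channels, the further saving due to equivariances appears at a polynomially small loss, whose exponent is set by the group.

## Appendix A. The IIB as a scalar rate-distortion problem

This appendix collects standard tools. We first check that Definition 1 agrees with the original IIB.

**Lemma 7.** The function $R_p$ is convex and non-increasing. For $0<\varepsilon\le I_p$, its value is unchanged if $T$ is required to take finitely many values and to satisfy $L(T)=\varepsilon$.

*Proof.* Monotonicity is clear. Mixing two compressions, by means of an independent coin which is included in the output, averages their rates and their losses. This gives convexity.

Let $L(T)\le\varepsilon$ and $\eta>0$. A divergence is the supremum of the divergences over finite partitions. So some finitely valued function of $T$ has loss at most $\varepsilon+\eta$, and its rate is at most that of $T$. Mixing it with the lossless compression $(X,Y)$, the latter with weight $\eta/(\varepsilon+\eta)$, brings the loss to at most $\varepsilon$ and adds at most $\eta H(X,Y)/\varepsilon$ to the rate. Finally, mixing with a constant raises the loss to exactly $\varepsilon$ without increasing the rate. ∎

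We now introduce the distortion
$$\rho(w):=e^{-w}+w-1 .$$
It is convex and vanishes only at $0$. It satisfies $\rho(w)\ge\max\{0,|w|-1\}$ for all $w$, and $\rho(w)\le w$ for $w\ge0$. The second point below is the usual dual bound of rate-distortion theory (Berger, 1971).

**Lemma 8.** Let $T$ be a compression, and let $\hat Z:=-\log\mathbb E[e^{-Z}|T]$, which lies in $[\min Z,\max Z]$.

(i) We have $D(\kappa(p)\|\kappa(\tilde p))=\mathbb E\hat Z$. Moreover, for every measurable real function $m$,
$$L(T)=\mathbb E\rho(Z-\hat Z)\le\mathbb E\rho(Z-m(T)).$$

(ii) For every $b>0$ and every positive function $u$,
$$I(X,Y;T)+bL(T)\ \ge\ \mathbb E\log u(Z)-\log\sup_{m\in\mathbb R}\mathbb E\big[u(Z)e^{-b\rho(Z-m)}\big].$$

*Proof.* (i) As $e^{-Z}=\tilde p/p$, the variable $e^{-\hat Z}$ is the density of $\kappa(\tilde p)$ with respect to $\kappa(p)$. This gives the first claim, and $L(T)=\mathbb E[Z-\hat Z]$. The rest follows by taking expectations in
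$$\mathbb E[\rho(Z-m(T))\,|\,T]=\mathbb E[Z-\hat Z\,|\,T]+\rho(\hat Z-m(T)).$$

(ii) Write $\hat Z=\hat z(T)$. By the Donsker-Varadhan inequality, the divergence of the law of $Z$ given $T=t$ from the law of $Z$ is at least
$$\mathbb E\big[\log u(Z)-b\rho(Z-\hat z(t))\,\big|\,T=t\big]-\log\mathbb E\big[u(Z)e^{-b\rho(Z-\hat z(t))}\big].$$
Average over $t$, and use (i) together with $I(X,Y;T)\ge I(Z;T)$. ∎

In particular, $L(T)=0$ if and only if $Z$ is a function of $T$. Hence $R_p(0)=H(Z)$, as in the original IIB.

Let $W_a:=-\log(\xi_a/a)$ and $\delta(a):=\log a-\psi(a)$. A change of variables shows that $W_a$ has density
$$f_a(w):=e^{-a\rho(w)}/C_a .$$
As $\mathbb E\xi_a=a$ and $\mathbb E\log\xi_a=\psi(a)$, we have $\mathbb E\rho(W_a)=\mathbb EW_a=\delta(a)$.

**Lemma 9.** The function $\delta$ is a decreasing bijection of $(0,\infty)$. Denote its inverse by $\alpha$. The minimum in (1) is attained at $a=\alpha(\varepsilon)$, and
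$$\frac1{2\varepsilon}<h'(\varepsilon)=\alpha(\varepsilon)<\frac1\varepsilon .\tag{8}$$
Every variable $W$ with a density and with $\mathbb E\rho(W)=\varepsilon$ satisfies $H_d(W)\le h(\varepsilon)$, with equality for $W=W_{\alpha(\varepsilon)}$.

*Proof.* In Binet's formula
$$\delta(a)=\int_0^\infty\Big(\frac1{1-e^{-t}}-\frac1t\Big)e^{-at}\,dt,$$
the bracket lies strictly between $\frac12$ and $1$. So $\delta$ is decreasing and $\frac12<a\delta(a)<1$. The derivative of $a\varepsilon+\log C_a$ in $a$ is $\varepsilon-\delta(a)$, which identifies the minimiser and gives (8). Finally, Gibbs' inequality gives $H_d(W)\le-\mathbb E\log f_a(W)=a\varepsilon+\log C_a$, with equality when $W$ has density $f_a$. ∎

The expansions (2) follow from $\delta(a)\sim1/(2a)$ and $C_a\sim\sqrt{2\pi/a}$ as $a\to\infty$, and from $\delta(a)\sim C_a\sim1/a$ as $a\to0$.

We will also use the following fact (Dudley, 2002, Theorem 11.3.3).

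**(BL)** Under convergence in law, expectations converge uniformly over any family of uniformly bounded and uniformly Lipschitz functions.

## Appendix B. Proofs of Theorem 2 and Proposition 3

### B.1. Refining a compression with gamma noise

Let $T_0$ be a finitely valued compression with loss $\varepsilon_0>0$, and let $\hat Z_0$ be the associated variable of Lemma 8. The residual $W:=Z-\hat Z_0$ takes finitely many values, and $\mathbb E\rho(W)=\varepsilon_0$. For $c>0$, we define
$$T_c:=(T_0,\ W+\log\xi_c).$$

**Lemma 10.** For every $\varepsilon\in(0,\varepsilon_0)$, there is a $c>0$ with $L(T_c)=\varepsilon$.

*Proof.* By Lemma 8(i), $L(T)$ is the minimum of $\mathbb E\rho(Z-m(T))$ over functions $m$ with values in $[\min Z,\max Z]$. These integrands are uniformly bounded, so $L(T)$ is a Lipschitz function of the law of $(Z,T)$ in total variation. By Scheffé's lemma, $c\mapsto L(T_c)$ is continuous.

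The divergence of the law of $w+\log\xi_c$ from that of $\log\xi_c$ equals $c\rho(-w)$. By Pinsker's inequality, the total variation distance between the laws of $(Z,T_c)$ and $(Z,T_0,\log\xi_c)$ thus tends to $0$ as $c\to0$. Hence $L(T_c)\to\varepsilon_0$ as $c\to0$.

On the other hand, $Z+\log(\xi_c/c)$ is a function of $T_c$. Lemma 8(i) then gives $L(T_c)\le\mathbb E\rho(W_c)=\delta(c)$, which tends to $0$ as $c\to\infty$. We conclude with the intermediate value theorem. ∎

**Lemma 11.** If $L(T_c)=\varepsilon>0$, then $I(X,Y;T_c)\le I(X,Y;T_0)+h(\varepsilon_0)-h(\varepsilon)$.

*Proof.* Set
$$a:=\alpha(\varepsilon_0),\qquad b:=a+c,\qquad U:=\frac{\xi_ce^W}a,\qquad M:=\log\frac{a(1+U)}b .$$
Then $T_c$ is in bijection with $(T_0,U)$. Given $(X,Y,T_0)$ with $W=w$, the variable $U$ has the density $q(\cdot|w)$ below, which we compare with the beta prime density $\nu$:
$$q(t|w)=\frac{a^ce^{-cw}}{\Gamma(c)}\,t^{c-1}e^{-ate^{-w}},\qquad \nu(t):=\frac{\Gamma(b)}{\Gamma(a)\Gamma(c)}\,\frac{t^{c-1}}{(1+t)^{b}}\qquad(t>0).$$
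With $e^m=a(1+t)/b$, we have the identity
$$\frac{q(t|w)}{\nu(t)}=\frac{\Gamma(a)}{\Gamma(b)}\,a^c(1+t)^b\,e^{-cw-ate^{-w}}=\frac{f_b(w-m)}{f_a(w)},$$
where the second equality follows by substituting $f_a(w)=a^a\exp(-ae^{-w}-aw)/\Gamma(a)$.

A mutual information is at most the average divergence of the conditional laws from any fixed law. Therefore
$$I(X,Y;U|T_0)\le I(X,Y,T_0;U)\le\mathbb E\log\frac{f_b(W-M)}{f_a(W)}=\big[a\varepsilon_0+\log C_a\big]-\big[b\,\mathbb E\rho(W-M)+\log C_b\big].$$
The first bracket equals $h(\varepsilon_0)$. Next, $W-M=Z-(\hat Z_0+M)$, and $\hat Z_0+M$ is a function of $T_c$. So Lemma 8(i) gives $\mathbb E\rho(W-M)\ge\varepsilon$, and by (1) the second bracket is at least $h(\varepsilon)$. The chain rule ends the proof. ∎

By Lemma 7, the rate of $T_0$ can be taken arbitrarily close to $R_p(\varepsilon_0)$. Lemmas 10 and 11 thus give the first inequality in (3), and (8) gives the second. For constant $T_0$, we have $\varepsilon_0=I_p$ and $W=Z$, which yields the statement about $Z+\log\xi_c$. This proves Theorem 2(i).

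### B.2. Channels that approach the bound

For $a>0$, let $\ell_a:(0,1)\to(0,\infty)$ be the reciprocal of the quantile function of $\xi_{a+1}/a$. It is strictly decreasing, and $\ell_a(t)$ is jointly continuous in $(a,t)$. The density of $\xi_{a+1}/a$ at a point $x$ is $x$ times that of $\xi_a/a$. Hence
$$\int_0^1\ell_a\,\varphi(\log\ell_a)=\mathbb E\varphi(W_a)\tag{9}$$
whenever the right-hand side exists. In particular, $\int\ell_a=1$ and $\int\ell_a\log\ell_a=\delta(a)$.

Split $(0,1)$ into $N$ equal intervals, and let $w_j$ be the integral of $\ell_a$ over the $j$-th one. Let $\ell_{a,N}$ be the step function equal to $Nw_j$ on that interval. Given a Latin square $A$ of order $N$, define
$$p(x,y):=w_{A(x,y)}/N .$$
This distribution is fully supported and has uniform marginals. Its variable $Z$ equals $\log(Nw_j)$ with probability $w_j$, so its mutual information is $I_N(a):=\int\ell_{a,N}\log\ell_{a,N}$.

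*The equivariances.* The $w_j$ are distinct, so the equivariances are the pairs with $A(g_{\mathcal X}x,g_{\mathcal Y}y)=A(x,y)$ for all $x,y$. For $A(x,y)=y-x \bmod N$, they include all simultaneous translations. On the other hand, the proportion of Latin squares of order $N$ with a nontrivial symmetry tends to $0$ (McKay and Wanless, 2005). So for large $N$ the group can also be made trivial. The rest of the proof does not depend on $A$.

*The mutual information.* The function $I_N$ is continuous by Scheffé's lemma. Jensen's inequality gives $I_N(a)\le\delta(a)$, and Fatou's lemma gives $\liminf_N I_N(a)\ge\delta(a)$. Now fix $a:=\alpha(J)$. As $\delta$ is strictly decreasing, the intermediate value theorem provides $a_N\to a$ with $I_N(a_N)=J$ for large $N$. Let $p_N$ be the corresponding distributions, and $Z^{(N)}$ their pointwise mutual informations.

By joint continuity, $\ell_{a_N,N}\to\ell_a$ pointwise, and hence in $L^1$ by Scheffé's lemma. By (9), $Z^{(N)}$ then converges in law to $W_a$.

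*The lower bound.* Fix $\varepsilon\le J$ and $K>0$, and set $b:=\alpha(\varepsilon)$ and $u:=\min\{1/f_a,K\}$. The functions $u$, $\log u$ and $e^{-b\rho}$ are bounded and Lipschitz. By (BL),
$$\sup_m\mathbb E\big[u(Z^{(N)})e^{-b\rho(Z^{(N)}-m)}\big]\ \longrightarrow\ \sup_m\int f_a(z)u(z)e^{-b\rho(z-m)}\,dz\ \le\ C_b .$$
Lemma 8(ii) therefore gives
$$\liminf_NR_{p_N}(\varepsilon)\ge\mathbb E\log u(W_a)-\log C_b-b\varepsilon=\mathbb E\log u(W_a)-h(\varepsilon).$$
As $K\to\infty$, the expectation increases to $H_d(W_a)=h(J)$. The matching upper bound is point (i), so Theorem 2 is proved. ∎

### B.3. Proof of Proposition 3

Let $B:=Z-\Delta(Q-U)-\Delta/2$. Since $B/\Delta+\frac12$ is the fractional part of $Z/\Delta+U$, the variable $B$ is uniform on $[-\Delta/2,\Delta/2)$ and independent of $(X,Y)$. By the choice of $\Delta$, we have $\mathbb Ee^{B}=\mathbb Ee^{-B}=e^\varepsilon$.

The variable $T=(U,Q)$ is in bijection with $Z-B$. Lemma 8(i) thus gives $L(T)\le\mathbb E\rho(B+\varepsilon)=\varepsilon$. Moreover, $\mathbb E\rho(Z-B+\varepsilon)=I_p+\varepsilon\le2I_p$, so by Lemma 9,
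$$H(Q|U)=I(Z;T)=H_d(Z-B)-\log\Delta\le h(2I_p)-\log\Delta\le h(I_p)+\log2-\log\Delta .$$

It remains to show that $h(\varepsilon)-\log\Delta\le\log2$. From $\sinh(x)/x\le\min\{e^x,e^{x^2/6}\}$, we get $\Delta\ge\max\{2\varepsilon,\sqrt{24\varepsilon}\}$. By (8), the function $h(\varepsilon)-\log\max\{2\varepsilon,\sqrt{24\varepsilon}\}$ increases up to $\varepsilon=6$ and decreases afterwards. Its maximum is $h(6)-\log12$, and
$$h(6)\le\tfrac68+\log C_{1/8}<3.16<\log24 .\qquad∎$$

## Appendix C. Proof of Theorem 4

The pointwise mutual information $Z_n$ of $p^{\otimes n}$ is a sum of $n$ independent copies of $Z$. We set $\sigma_n:=\sqrt{nV}$ and $S_n:=(Z_n-nI_p)/\sigma_n$. Then $S_n$ converges in law to a standard normal variable $S$.

### C.1. Losses of order $n$

We use the method of types (Csiszár and Körner, 2011, Chapter 2): there are polynomially many types $\mu$, and the class of $\mu$ has probability $e^{-nD(\mu\|q)+O(\log n)}$ under $q^{\otimes n}$. The function $\Lambda$ is positive and convex, hence continuous, on $(0,I_p)$.

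*Upper bound.* Fix $\lambda'\in(\lambda,I_p)$. Let $T=1$ if the type $\mu$ of $(X^n,Y^n)$ satisfies $D(\mu\|\tilde p)>\lambda'$, and $T=0$ otherwise. Then
$$\tilde p^{\otimes n}(T=1)\le e^{-n\lambda'+o(n)},\qquad p^{\otimes n}(T=0)\le e^{-n\Lambda(\lambda')+o(n)} .$$
The preserved divergence is at least $-p^{\otimes n}(T=1)\log\tilde p^{\otimes n}(T=1)-\log2$, which exceeds $n\lambda$ for large $n$. The rate is $H(T)\le e^{-n\Lambda(\lambda')+o(n)}$. Now let $\lambda'\to\lambda$.

*Lower bound.* Let $T$ satisfy $\mathbb E\hat Z\ge n\lambda$, and fix $0<\lambda''<\lambda'<\lambda$. Write $\mathbb P$ and $\tilde{\mathbb P}$ for the laws of $(X^n,Y^n,T)$ induced by $p^{\otimes n}$ and $\tilde p^{\otimes n}$, and let $B:=\{\hat Z\ge n\lambda'\}$. Since $\hat Z\le n\max Z$,
$$\mathbb P(B)\ge\frac{\lambda-\lambda'}{\max Z},\qquad\text{while}\qquad\tilde{\mathbb P}(B)=\mathbb E[e^{-\hat Z}1_B]\le e^{-n\lambda'} .$$
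Choose types converging to a minimiser in the definition of $\Lambda(\lambda'')$, and let $A_n$ be their classes. Then $\mathbb P(A_n)=e^{-n\Lambda(\lambda'')+o(n)}$ and $\tilde{\mathbb P}(A_n)\ge e^{-n\lambda''+o(n)}$. Both product laws are uniform on $A_n$, so
$$\mathbb P(B|A_n)=\tilde{\mathbb P}(B|A_n)\le e^{-n(\lambda'-\lambda'')+o(n)} .$$
By data processing and Pinsker's inequality,
$$I(X^n,Y^n;T)\ge I(1_{A_n};1_B)\ge2\,\mathbb P(A_n)\big(\mathbb P(B)-\mathbb P(B|A_n)\big)^2\ge e^{-n\Lambda(\lambda'')+o(n)},$$
uniformly in $T$. Letting $\lambda''\to\lambda$ proves point (i).

### C.2. Losses of order $\sqrt n$

The Gaussian hazard rate $\beta(s):=\phi(s)/\bar\Phi(s)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\beta(s)>s$. Fix $s$, write $\beta=\beta(s)$, and define
$$F_n(\beta):=\inf_T\Big[I(X^n,Y^n;T)+\frac\beta{\sigma_n}L(T)\Big],\qquad\tilde\phi(z):=\begin{cases}\phi(z)&z\le s,\\ \phi(s)e^{-\beta(z-s)}&z>s.\end{cases}$$

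**Lemma 12.** We have $F_n(\beta)\to F(\beta):=\mathbb E\log\big(\beta/\tilde\phi(S)\big)$.

*Proof.* Let $\omega_n(w):=\exp(-\beta\rho(\sigma_nw)/\sigma_n)$. For $w\ge0$,
$$e^{-\beta w}\le\omega_n(w)\le e^{\beta/\sigma_n}e^{-\beta w}.\tag{10}$$

*Upper bound.* The function $q(m):=\phi(m)(1-m/\beta)1_{m\le s}$ is non-negative, and its integral is $\Phi(s)+\phi(s)/\beta=1$. The derivative of $e^{\beta m}\tilde\phi(m)$ is $\beta e^{\beta m}q(m)$. So, by (10),
$$(q*\omega_n)(z)\ge\int_{-\infty}^zq(m)e^{-\beta(z-m)}\,dm=\tilde\phi(z)/\beta .$$
Given $S_n=z$, draw $T$ from the density $q(m)\omega_n(z-m)/(q*\omega_n)(z)$. Comparing this density with $q$, and applying Lemma 8(i) to the estimate $nI_p+\sigma_nT$, we get
$$I(X^n,Y^n;T)\le\mathbb E\log\frac{\omega_n(S_n-T)}{(q*\omega_n)(S_n)},\qquad\frac\beta{\sigma_n}L(T)\le-\mathbb E\log\omega_n(S_n-T).$$
Hence $F_n(\beta)\le\mathbb E\log(\beta/\tilde\phi(S_n))$. The integrand is continuous with at most quadratic growth, and $S_n^2$ is uniformly integrable because $\mathbb ES_n^2=\mathbb ES^2$. So this bound converges to $F(\beta)$.

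*Lower bound.* We first check that, for all $m$,
$$\Theta(m):=\int_m^\infty\frac{\phi(z)}{\tilde\phi(z)}\,\beta e^{-\beta(z-m)}\,dz\le1 .$$
For $m\ge s$, we have $\Theta(m)=e^{\beta(m-s)}\bar\Phi(m)/\bar\Phi(s)\le1$, because the hazard rate is at least $\beta$ on $[s,\infty)$. For $m<s$, we have $\Theta(m)=1-e^{-\beta(s-m)}+e^{-\beta(s-m)}\Theta(s)=1$.

Fix $K,\eta>0$, and let $u:=\min\{\beta/\tilde\phi,K\}$. Let $\omega$ be the continuous function equal to $0$ on $(-\infty,-2\eta]$, affine on $[-2\eta,-\eta]$, equal to $1$ on $[-\eta,0]$, and equal to $e^{-\beta w}$ on $[0,\infty)$. We have $\omega_n\le1$, and $\omega_n\to0$ uniformly on $(-\infty,-\eta]$. With (10), this gives $\omega_n\le\omega+o(1)$ uniformly. By (BL),
$$\limsup_n\sup_m\mathbb E[u(S_n)\omega_n(S_n-m)]\le\sup_m\mathbb E[u(S)\omega(S-m)]\le\sup_m\Theta(m)+2\eta K\le1+2\eta K .$$
Lemma 8(ii), with $b=\beta/\sigma_n$, yields $\liminf_nF_n(\beta)\ge\mathbb E\log u(S)-\log(1+2\eta K)$. Let $\eta\to0$, and then $K\to\infty$. ∎

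A Gaussian integration gives, with $\phi,\Phi,\bar\Phi$ evaluated at $s$,
$$F(\beta)=\log(\beta\sqrt{2\pi})+\tfrac12(\Phi-s\phi+s^2\bar\Phi)+\beta(\phi-s\bar\Phi)=r(s)+\beta d(s).$$
Differentiating the definitions of $r$ and $d$, we find
$$r'(s)=\Phi(s)\big(\beta(s)-s\big)=-\beta(s)\,d'(s).$$
So $d$ is strictly decreasing, and $F'(\beta(s))=d(s)$. In particular, $F$ is strictly concave on $(0,\infty)$.

Assume now that $\varepsilon_n/\sigma_n\to d(s)$. As $R_n$ is convex and non-increasing,
$$R_n(\varepsilon_n)=\sup_{\beta\ge0}\big[F_n(\beta)-\beta\varepsilon_n/\sigma_n\big].$$
The bracket is concave in $\beta$. By Lemma 12, it converges pointwise, hence locally uniformly on $(0,\infty)$, to a function with a strict maximum at $\beta(s)$. By concavity, the supremum is eventually attained in any given neighbourhood of $\beta(s)$. It thus converges to $F(\beta(s))-\beta(s)d(s)=r(s)$, which proves point (ii).

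### C.3. Smaller losses

Let $z_0,\dots,z_k$ be the distinct values of $Z$, let $P_0,\dots,P_k$ be their probabilities, and set $v_j:=z_j-z_0$ and $t_0:=\pi/|v_1|$. We denote by $\chi$ and $\chi_b$ the characteristic functions of $Z$ and $W_b$, and by $\langle x\rangle$ the distance from $x$ to $\mathbb Z$. From now on, $c$ and $C$ are positive constants, independent of $n$, which may change from line to line.

We have $1-|\chi(t)|^2=\sum_{i,j}P_iP_j\big(1-\cos(t(z_i-z_j))\big)$ and $1-\cos2\pi x\ge8\langle x\rangle^2$. Hence
$$|\chi(t)|\le\exp\Big(-c\max_{1\le j\le k}\langle tv_j/2\pi\rangle^2\Big).\tag{11}$$
The product formula for the gamma function gives
$$|\chi_b(t)|=\frac{|\Gamma(b+it)|}{\Gamma(b)}=\prod_{j\ge0}\Big(1+\frac{t^2}{(b+j)^2}\Big)^{-1/2}.\tag{12}$$

The next lemma will also serve for Theorem 6.

**Lemma 13.** Let $0<\varepsilon_n=o(\sqrt n)$, and write $b:=\alpha(\varepsilon_n)$. Then (5) holds provided that
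$$\sigma_n\int_{|t|\ge t_0}|\chi(t)|^n\,|\chi_b(t)|\,dt\longrightarrow0 .\tag{13}$$

*Proof.* By (8), we have $1/b<2\varepsilon_n$. Thus $b\sigma_n\to\infty$, and $\operatorname{Var}W_b=\psi'(b)\le b^{-1}+b^{-2}=o(\sigma_n^2)$.

*Upper bound.* The compression $T=Z_n-W_b$ has loss at most $\mathbb E\rho(W_b)=\varepsilon_n$. Its rate is
$$H_d(T)-H_d(W_b)\le\tfrac12\log\big(2\pi e(\sigma_n^2+\psi'(b))\big)-h(\varepsilon_n),$$
which is the right-hand side of (5).

*A local limit theorem.* Let $\zeta_n(w):=\sigma_nf_b(\sigma_nw)$. The variable $S_n-W_b/\sigma_n$ has density $m\mapsto\mathbb E\zeta_n(S_n-m)$, and converges in law to $S$. By (11), its characteristic function is bounded by $e^{-ct^2}$ on $|t|\le t_0\sigma_n$. By (13), the integral of its modulus over the complement tends to $0$. This characteristic function therefore converges in $L^1$, and Fourier inversion gives
$$\sup_m\big|\mathbb E\zeta_n(S_n-m)-\phi(m)\big|\to0 .\tag{14}$$

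*Lower bound.* Fix $K,\eta>0$. Let $u:=\min\{1/\phi,K\}$, and let $K'$ be its Lipschitz constant. We have $C_b\ge\int_0^\infty e^{-bw}dw=1/b$ and $\rho(w)\ge|w|-1$. So for large $n$,
$$\sup_{|w|\ge\eta}\zeta_n(w)\le b\sigma_ne^{-\eta b\sigma_n/2}\to0 .$$
Splitting according to whether $|S_n-m|<\eta$, and using (14), we obtain uniformly in $m$
$$\mathbb E[u(S_n)\zeta_n(S_n-m)]\le\big(u(m)+K'\eta\big)\phi(m)+o(1)\le1+K'\eta+o(1).$$
Since $e^{-b\rho(\sigma_nw)}=(C_b/\sigma_n)\zeta_n(w)$ and $b\varepsilon_n+\log C_b=h(\varepsilon_n)$, Lemma 8(ii) gives
$$\liminf_n\big[R_n(\varepsilon_n)-\log\sigma_n+h(\varepsilon_n)\big]\ge\mathbb E\log u(S)-\log(1+K'\eta).$$
As $\eta\to0$ and then $K\to\infty$, the right-hand side tends to $\frac12\log(2\pi e)$. ∎

Suppose now that $\varepsilon_n\to\infty$, so that $b\to0$. The first two factors in (12) give $|\chi_b(t)|\le b(b+1)/t^2$. By (11), the integral of $\sigma_n|\chi|^n$ over each interval $[(2j-1)t_0,(2j+1)t_0]$ is at most $C$. The left-hand side of (13) is thus at most $Cb(b+1)\sum_{j\ge1}(2j-1)^{-2}$, which tends to $0$. This proves point (iii), and Theorem 4. ∎

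## Appendix D. Proof of Theorem 6

We keep the notations of Appendix C.3, and write $v:=(v_1,\dots,v_k)$.

### D.1. Arithmetic of a generic equivariant channel

We use the following theorem of Kleinbock and Margulis (1998, Theorem A), together with Khintchine's transference principle, which is recalled in their introduction. Let $\theta=(\theta_1,\dots,\theta_d)$ be a real analytic map on a connected open subset of a Euclidean space, such that $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb R$. Then at almost every point, for every $\eta>0$, there is a $c>0$ such that
$$\langle m\cdot\theta\rangle\ge c\|m\|_\infty^{-d-\eta}\qquad\text{and}\qquad\max_j\langle q\theta_j\rangle\ge c|q|^{-1/d-\eta}\tag{15}$$
for all nonzero $m\in\mathbb Z^d$ and all nonzero $q\in\mathbb Z$.

**Lemma 14.** For almost every $p\in\mathcal P_G$, the variable $Z$ takes $k+1$ values, where $k=k(G)$. Moreover, for every $\eta>0$, there is a $c>0$ such that
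$$|m\cdot v|\ge c\|m\|_\infty^{-(k-1)-\eta}\qquad\text{for all nonzero }m\in\mathbb Z^k,\tag{16}$$
and, if $k\ge2$,
$$\max_j\langle tv_j/2\pi\rangle\ge c|t|^{-1/(k-1)-\eta}\qquad\text{for all }|t|\ge t_0 .\tag{17}$$

*Proof.* Let $l_0,\dots,l_k$ be the distinct affine functions on $\mathcal P_G$ of the form $p\mapsto|\mathcal X||\mathcal Y|\,p(x,y)$. Outside finitely many hyperplanes they take distinct values, and the values of $Z$ are $z_j=\log l_j(p)$. For $k=1$, (16) is then immediate, so assume that $k\ge2$.

We claim that the functions $v_j=\log(l_j/l_0)$ are linearly independent. All the $l_j$ equal $1$ at the uniform distribution. On a suitable line through this point, they thus read $1+\mu_jt$, with distinct slopes $\mu_j$. A linear relation between the $v_j$ can be written $\sum_{j=0}^ka_j\log l_j=0$ with $\sum_ja_j=0$. Expanding in $t$ gives $\sum_ja_j\mu_j^i=0$ for all $i\ge0$. As Vandermonde matrices are invertible, every $a_j$ vanishes, which proves the claim.

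By analyticity, the functions $1,v_2/v_1,\dots,v_k/v_1$ are then linearly independent on each of the convex open sets $\{l_1>l_0\}$ and $\{l_1<l_0\}$. So (15) holds almost everywhere for $\theta:=(v_2/v_1,\dots,v_k/v_1)$, with $d=k-1$.

Inequality (16) is clear when $m_2=\dots=m_k=0$. Otherwise, it follows from the first inequality in (15) after dividing by $|v_1|$.

For (17), let $q$ be an integer nearest to $tv_1/2\pi$. As $|t|\ge t_0$, we can take $q\ne0$, and $|q|\le C|t|$. The identity
$$q\,\frac{v_j}{v_1}=\frac{tv_j}{2\pi}+\Big(q-\frac{tv_1}{2\pi}\Big)\frac{v_j}{v_1}$$
shows that $\max_{j\ge2}\langle qv_j/v_1\rangle\le C\max_{j\ge1}\langle tv_j/2\pi\rangle$. We conclude with the second inequality in (15). ∎

From now on, $p$ satisfies the conclusions of Lemma 14.

### D.2. Above the threshold

If $k=1$, then $\gamma<0$ and $\varepsilon_n\to\infty$, so Theorem 4(iii) applies. Let $k\ge2$. Increasing $\gamma$ if necessary, we may assume that $0<\gamma<k-1$. Choose $\tau$ with $\gamma<2\tau<k-1$. By Lemma 13, it is enough to verify (13), and we split the integral at $|t|=n^\tau$.

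For $t_0\le|t|\le n^\tau$, inequalities (11) and (17) give
$$|\chi(t)|^n\le\exp\big(-c\,n^{1-2\tau/(k-1)-2\tau\eta}\big).$$
The exponent of $n$ is positive for small $\eta$. So this part of the integral decays faster than any power of $n$.

For $|t|\ge n^\tau$, let $B:=\lceil n^\gamma\rceil$. By (8), we have $b<1/\varepsilon_n\le B$. The first $B$ factors in (12) then give, for large $n$,
$$|\chi_b(t)|\le\Big(1+\frac{t^2}{4B^2}\Big)^{-B/2}\le\frac{4B^2}{t^2}\Big(1+\frac{n^{2\tau}}{4B^2}\Big)^{1-B/2}\le\frac{4B^2}{t^2}\exp\big(-c\min\{B,\,n^{2\tau}/B\}\big).$$
As $0<\gamma<2\tau$, this part also decays faster than any power of $n$. Hence (13) holds, and point (i) is proved.

### D.3. Below the threshold

Let $\mathbf N=(N_1,\dots,N_k)$ count the occurrences of $z_1,\dots,z_k$ among the $n$ uses, so that $Z_n=nz_0+\mathbf N\cdot v$. The compression $T=\mathbf N$ is lossless, hence $R_n(\varepsilon_n)\le H(\mathbf N)$.

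A binomial variable with parameters $(n,x)$, where $0<x<1$, has entropy $\frac12\log(2\pi e\,nx(1-x))+o(1)$. Applying this classical expansion to each $N_j$ given the previous ones shows that $H(\mathbf N)$ equals the right-hand side of (6). It thus remains to prove that $H(\mathbf N|T)\to0$, uniformly over compressions with $L(T)\le n^{-\gamma}$.

Let $\mathcal A$ be the set of $m\in\mathbb Z^k$ with $|m_j-nP_j|\le\sqrt n\log n$ for all $j$. By Hoeffding's inequality, $\mathbb P(\mathbf N\notin\mathcal A)\le2k\,e^{-2\log^2n}$. Fix $\gamma'\in(k-1,\gamma)$, and set $\Delta_n:=n^{-\gamma'/2}\le1$. By (16) with small $\eta$, for large $n$ the numbers $nz_0+m\cdot v$, for $m\in\mathcal A$, are at mutual distance at least $\Delta_n$.

We estimate $\mathbf N$ from $T$ by the $m\in\mathcal A$ for which $nz_0+m\cdot v$ is closest to $\hat Z$. This estimate is correct whenever $\mathbf N\in\mathcal A$ and $|Z_n-\hat Z|<\Delta_n/2$. Since $\rho(w)\ge w^2/3$ on $[-1,1]$, we have $\rho(w)\ge\Delta_n^2/12$ for $|w|\ge\Delta_n/2$. By Lemma 8(i) and Markov's inequality, the probability of error is at most
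$$e_n:=12\,n^{\gamma'-\gamma}+2k\,e^{-2\log^2n}.$$
For large $n$, Fano's inequality gives
$$H(\mathbf N|T)\le-e_n\log e_n-(1-e_n)\log(1-e_n)+k\,e_n\log(n+1)\longrightarrow0 .$$
Therefore $I(X^n,Y^n;T)\ge H(\mathbf N)-o(1)$, which proves point (ii).

### D.4. Conclusion of the proof

For $\gamma=-\frac12$, the limit (7) follows from Theorem 4(ii). For $-\frac12<\gamma<k-1$, it follows from point (i) and (2). For $\gamma>k-1$, it follows from point (ii). Finally, $R_n(n^{-\gamma})$ is non-decreasing in $\gamma$ and the right-hand side of (7) is continuous, which settles the case $\gamma=k-1$. ∎
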